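# Repeating the Hashing Trick Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feature hashing embeds a vector with $N$ non-zero entries in $O(N)$ operations, but in low dimension it is reliable only on well-spread vectors. Embeddings that are reliable on all vectors are slower. Earlier lower bounds explain this only for restricted algorithms, such as direct multiplication by a sparse matrix.

We determine the embedding time for every fixed distortion. Suppose that the failure probability $\delta$ is at least inverse polynomial in the input dimension, and that $N$ and the target dimension $m$ are at least a suitable constant times $\lg(1/\delta)$. Then the optimal number of operations is
$$\Theta\left(N+N\cdot\frac{\lg(1/\delta)}{\lg(Nm)}\right).$$
The lower bound is unconditional. It covers every oblivious embedding, linear or not, computed by any algebraic computation tree with arbitrary real constants. Repeated feature hashing with simple post-processing attains it. We also prove a matching bound on the amortized update time of turnstile streaming algorithms over the reals, without assuming linearity or non-adaptivity.

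## 1 Introduction

Many algorithms for high-dimensional data begin by mapping the data to a low-dimensional space while roughly preserving Euclidean distances. Johnson and Lindenstrauss showed that the map can be drawn without looking at the data.

**Lemma 1 (Distributional JL Lemma [JL84]).** *For $\varepsilon,\delta\in(0,1/2]$ there is a random $m\times n$ matrix $A$ with $m=O(\varepsilon^{-2}\lg\frac1\delta)$ such that each $x\in\mathbb R^n$ satisfies $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\varepsilon\|x\|_2^2$ with probability at least $1-\delta$.*

The optimal dimension is well understood, even for non-linear maps [LN17]. This paper concerns the time needed to apply the map.

**Embedding Time.** In text and similar data, the number $N$ of non-zero entries is far below $n$. Fourier-based transforms [AC09] do not benefit from this. The sparse transform of Kane and Nelson [KN14] does, and spends $O(\varepsilon^{-1}\lg\frac1\delta)$ operations per non-zero entry. Nelson and Nguyễn [NN13] proved that its matrix is nearly as sparse as possible. However, a dense matrix may have a fast multiplication algorithm, and an embedding need not be linear.

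**Feature Hashing.** The hashing trick [WDL+09] adds each entry, with a random sign, to one random output coordinate. It therefore takes $O(N)$ operations. Freksen, Kamma and Larsen [FKL18] characterized its accuracy. It works for all vectors once $m\ge 2/(\varepsilon^2\delta)$, and for much smaller $m$ it requires $\|x\|_\infty/\|x\|_2$ to be small. Can some other method be equally fast, on all vectors, in the dimension of Lemma 1? We show that none can, and we find the exact price.

### 1.1 Main results

We write $\|\cdot\|$ for the Euclidean norm. A vector is *$N$-sparse* if it has at most $N$ non-zero entries.

**Definition 1.** An *$(\alpha,\delta)$-embedding* is a random map $f$ from the $N$-sparse vectors of $\mathbb R^n$ to $\mathbb R^m$ such that, for every pair $x,y$ of such vectors,
$$\Pr\big[\ \|x-y\|\le\|f(x)-f(y)\|\le\alpha\|x-y\|\ \big]\ge1-\delta.\tag{1}$$

Our algorithms are randomized algebraic computation trees [Ben83]. An algorithm draws a random *seed* and works on real registers. A *step* either compares two registers, or assigns to a register a real constant or one of
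$$r_b,\qquad r_b\pm r_c,\qquad r_br_c,\qquad r_b/r_c\ \ (r_c\ne0),\qquad\sqrt{r_b}\ \ (r_b>0).$$
The next step, including any constant it uses, may depend arbitrarily on the seed, the indices of the non-zero entries, and the outcomes of earlier comparisons. Preprocessing, hashing and table lookups are thus free. We assume that every run halts and that all maps are Borel.

The seed determines $f$. The non-zero entries of $x$ start in input registers, in order of index, and all other registers start at zero. At the end, $m$ separate output registers hold $f(x)$. The *time* is the supremum over $N$-sparse $x$ of the expected number of steps. Let $\tau_\alpha(n,N,m,\delta)$ be the infimum of the time over all $(\alpha,\delta)$-embeddings and all algorithms for them.

**Theorem 2.** *Fix $\alpha>1$ and $c\ge1$. There is a constant $C$ such that whenever $n^{-c}\le\delta\le\frac12$, $\lg\frac1\delta\le N\le n$ and $m\ge C\lg\frac1\delta$,*
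$$\tau_\alpha(n,N,m,\delta)=\Theta\left(N+N\cdot\frac{\lg(1/\delta)}{\lg(Nm)}\right).$$

For $N=m=\Theta(\lg\frac1\delta)$ the time is $\Theta(m^2/\lg m)$. Hence no embedding of optimal dimension runs in time $O((N+m)^{1.99})$ uniformly in $n$. Taking $N$ to be a large power of $m$ also rules out time $O(N)+\mathrm{poly}(m)$. For $\delta=1/n$ and polylogarithmic $N$ and $m$, the cost per non-zero entry is $\Theta(\lg n/\lg\lg n)$.

The lower bound holds for all parameters.

**Notation 1.** Denote $\kappa=\min\{\lg\frac1\delta,\lg n\}$.

**Theorem 3.** *Let $\alpha\ge1$, $0\le\delta\le\frac12$ and $1\le N\le n$. Every algorithm for an $(\alpha,\delta)$-embedding has time*
$$\Omega\left(N+\frac{N\kappa}{\alpha^2\lg(2Nm\alpha)}\right),$$
*with an absolute constant. If $f$ is linear, the factor $\alpha^2$ can be dropped, and (1) is needed only for $x,y\in\{0,e_1,\dots,e_n\}$.*

The last clause covers linear maps chosen after seeing the data.

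**Streams.** A turnstile stream is a sequence of updates $x_i\leftarrow x_i+\Delta$, with $\Delta\in\mathbb R$, starting from $x=0$. Here the algorithm has only $m$ real registers. Receiving an update is one step, which writes $\Delta$ into the first register. The *memory* consists of the registers and the entire history of indices and comparison outcomes. The answer to a query may be any function of the seed and the memory.

**Theorem 4.** *Let $\alpha\ge1$ and $0\le\delta\le\frac12$. Suppose that an algorithm with $m$ registers solves one of the following problems on every stream with probability at least $1-\delta$:*

*(a) return a number in $[\|x\|_p,\alpha\|x\|_p]$, for a fixed $p\in[1,\infty]$;*

*(b) given $i$, return $x_i$ up to error $\|x\|_1/4$;*

*(c) return an index $i$ with $|x_i|\ge\|x\|_\infty-\|x\|_1/2$.*

*Take $\alpha=1$ in (b) and (c). Then on some stream of length at most $m^2n$, the expected number of steps per update is*
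$$\Omega\left(1+\frac{\kappa}{\lg(2m\alpha)}\right).$$
*For (a) with $p=2$, $\alpha\ge2$ and $m\ge C\lg\frac1\delta$, amortized time $O(1+\lg\frac1\delta/\lg(m\alpha))$ is achievable.*

**What Remains Open.** We do not determine the dependence on $\varepsilon$ as the distortion $1+\varepsilon$ tends to $1$, nor the time when $\delta=n^{-\omega(1)}$. Our bounds never exceed $O(\lg n)$ per entry, so they do not rule out time $(N+m)\,\mathrm{polylog}\,n$. They count arithmetic operations on real inputs, and do not apply to word-level algorithms for bounded integers.

**Proof Technique.** The upper bounds combine known methods. Our contribution is the lower bounds.

We run the algorithm on a vector with random support and differentiate the output with respect to the input values. A short run has a Jacobian with a short approximate description. On the other hand, we show that this Jacobian carries $\Omega(N\kappa/\alpha^2)$ bits about the support.

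For a linear map, the columns of the Jacobian are images of basis vectors, and these are well separated. A non-linear map may be discontinuous, and its derivative may adapt to the support. We therefore give the entries geometrically decreasing magnitudes. We prove that column $j$, averaged over the magnitude of entry $j$ and over the smaller entries, approximates a vector that nearly identifies the $j$th index. Since few samples suffice to estimate this average, each sample must carry much information.

**Previous Results.** The bound of [NN13] has a better dependence on $\varepsilon$ than ours, but it concerns only the number of non-zeros in a matrix. The closest work on general circuits is by Fandina, Høgsgaard and Larsen [FHL22]. They prove an $\Omega(m\lg s)$ bound for linear circuits with bounded coefficients whose output is scaled by $s^{-1/2}$. They also point out that super-linear bounds for explicit matrices, with unrestricted coefficients, are a long-standing barrier. We avoid that barrier because a random set of columns is not an explicit matrix.

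For streams, Larsen, Nelson and Nguyễn [LNN15] proved a worst-case cell-probe bound for non-adaptive algorithms. With polylogarithmic space and $\delta=1/n$, it is $\Omega(\sqrt{\lg n/\lg\lg n})$. For these parameters Theorem 4 gives $\Omega(\lg n/\lg\lg n)$, allowing adaptivity and amortization. The two models are incomparable.

**Key Tool: Counting Rounded Jacobians.** The assignments made in a run form a straight-line program. This program defines an analytic map $F$ from input values to output values, on an open set containing all inputs with the same run. The *Jacobian of the run* is $DF$ at the actual input.

**Notation 2.** Given $\eta>0$ and an integer $R\ge1$, the points $-R\eta,\dots,-\eta,0,\eta,\dots,R\eta$ cut the line into $4R+3$ pieces, each a point or an open interval. The *rounding* $\langle M\rangle$ of a vector or matrix records the piece containing each entry. We write $H$ for entropy and $I$ for mutual information, in bits.

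**Theorem 5.** *Run an algorithm with $N$ input registers and $m$ output registers on a random seed and a random input. If the expected number of steps is at most $T$, then the Jacobian $J$ of the run satisfies*
$$H(\langle J\rangle)=O\big((T+1)\lg(2NmR)\big).$$

### 1.2 Related Work

Passing to a linear circuit by taking first-order terms goes back to Strassen [Str73]. Counting programs with real constants through Warren's theorem [War68] is also standard; see [GJ95]. The dyadic slopes in Section 4 are the martingale familiar from the differentiation of Lipschitz curves [BL00]. Geometrically decreasing weights are common in streaming lower bounds, including [LNN15].

Li, Nguyễn and Woodruff [LNW14] reduced turnstile algorithms over the integers to linear sketches, in order to bound space. Section 5 follows that idea, but obtains the sketch by differentiation, which retains the operation count. Buffering updates to speed up CountSketch [CCF04] is due to Alman and Yu [AY19]. Their $O(\lg^{0.582}n)$ update time on the word RAM shows that Theorem 4 does not extend to that model.

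## 2 Counting Rounded Jacobians

This section proves Theorem 5. We use the following form of Warren's theorem [Mat02, Theorem 6.2.1]. For $K\ge v\ge2$, any $K$ real polynomials of degree at most $D$ in $v$ variables have at most $(50DK/v)^v$ sign patterns in $\{-,0,+\}^K$.

**Lemma 6.** *Let a matrix have $q$ entries, each a polynomial of degree at most $v$ in the same $v\ge2$ real variables. As the variables range over $\mathbb R^v$, the matrix has at most $(150qR)^v$ roundings.*

*Proof.* The rounding is determined by the signs of the $K=q(2R+1)\le3qR$ differences between an entry and a threshold. If $K\ge v$, there are at most $(50K)^v$ patterns. Otherwise there are at most $3^K\le3^v$. ∎

A *linear program* is a sequence of assignments $r_a\leftarrow\lambda r_b+\mu r_c$ with real coefficients $\lambda,\mu$. Its *skeleton* is the sequence of triples $(a,b,c)$.

*Proof of Theorem 5.* Replace each assignment of the run by its differential at the actual operands. By the chain rule, the result is a linear program for $J$ that is no longer than the run. Every $m\times N$ matrix also has a linear program of length $Nm$. Thus the length $\ell$ of a shortest linear program for $J$ satisfies $\ell\le Nm$ and $\mathbb E\ell\le T$.

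After renaming work registers, a program of length $\ell$ uses at most $N+m+\ell+1$ registers. So there are at most $(N+m+\ell+1)^{3\ell}$ skeletons. For each, the matrix entries are polynomials of degree at most $\ell$ in the $2\ell$ coefficients. By Lemma 6, programs of length $\ell\le Nm$ yield $2^{O(\ell\lg(2NmR))}$ roundings. Therefore
$$H(\langle J\rangle)\le H(\ell)+H(\langle J\rangle\mid\ell)\le\lg(Nm+1)+O\big(T\lg(2NmR)\big).\qquad∎$$

## 3 Bounding $\tau_\alpha(n,N,m,\delta)$

We now prove Theorems 2 and 3, postponing the proof of Lemma 10 to Section 4. We start with the upper bound, which uses the mailman algorithm of Liberty and Zucker [LZ09].

**Lemma 7.** *A $d\times N$ matrix with entries $\pm1$ can be applied in $O(N+Nd/\lg 2N)$ steps, using $O(N+d)$ registers.*

*Proof.* Split the rows into $\lceil d/b\rceil$ groups of at most $b=\lfloor\lg2N\rfloor$ rows. For one group, send each input to a bucket named by its column's sign pattern in these rows, and sum each bucket. This takes $O(N)$ steps.

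The last output of the group is a signed sum of at most $2^b$ buckets. After computing it, merge the pairs of buckets that differ only in the last sign, and repeat. The number of buckets halves each time, so the group costs $O(N)$ in total. ∎

Each group is one round of the hashing trick, followed by a linear-time transform.

**Lemma 8.** *The upper bound in Theorem 2 holds.*

*Proof.* Since $\alpha>1$ is fixed, each of the following is an $(\alpha,\delta)$-embedding after scaling, for a suitable constant $C'\ge3$.

1. A random sign matrix with $O(\lg\frac1\delta)$ rows [Ach03].
2. For any $2<B\le4/\delta$, a sparse random matrix with at most $C'B\lg\frac1\delta$ rows and $O(\lg\frac4\delta/\lg B)$ non-zeros per column. This is the subspace embedding of [Coh16] for one-dimensional subspaces.

If $m\le(C'N)^2$, then $\lg(Nm)=O(\lg2N)$, and we apply the first matrix using Lemma 7. Otherwise $\lg(Nm)=O(\lg m)$, and we apply the second directly, with $B=\min\{\sqrt m,4/\delta\}$. It has at most $C'N\sqrt m\le m$ rows. Unused outputs stay zero. ∎

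For the lower bound, fix an algorithm with time $T$ for an $(\alpha,\delta)$-embedding $f$.

**Claim 9.** $T\ge N/4$.

*Proof.* Fix $x$ with $N$ non-zero entries. If a run never reads a given entry, doubling that entry does not change the output. By (1), this has probability at most $\delta\le1/2$. Each step reads at most two registers. ∎

Let $C_0$ be a sufficiently large absolute constant. In view of Claim 9, Theorem 3 is immediate unless
$$T\le N\kappa\qquad\text{and}\qquad\kappa\ge C_0\lg(2Nm\alpha).\tag{2}$$
We assume (2) in this section and the next.

**The Hard Input.** Take $N$ consecutive blocks of $n'=\lfloor n/N\rfloor$ indices. Choose $i_j$ uniformly from block $j$ and $u_j$ uniformly from $(0,1]$, independently of each other and of the seed. Set
$$x=\sum_{j=1}^N\theta^ju_je_{i_j},\qquad\theta=\frac1{1000\alpha}.$$
Let $x_{<j}$ and $x_{>j}$ be the sums of the terms before and after term $j$. Let $W_j$ consist of the seed and $i_1,u_1,\dots,i_{j-1},u_{j-1}$. For $i$ in block $j$, define
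$$a_j(i)=\theta^{-j}\big(f(x_{<j}+\theta^je_i)-f(x_{<j})\big).$$
The function $a_j$ is determined by $W_j$.

Let $J$ be the Jacobian of the run on $x$. Round with $\eta=1/(250\sqrt m)$ and $R=\lceil\alpha/\eta\rceil$. A *cell* is the set of vectors in $\mathbb R^m$ with a given rounding. Every cell is a product of intervals. If it meets the ball $\{\|y\|\le\alpha\}$, its diameter is at most $1/250$, and we choose a representative in the intersection. Every other cell gets the representative $0$.

Let $C_j$ be the representative of the cell containing column $j$ of $J$. Then $C_j$ is a function of $\langle J\rangle$, and $\|C_j\|\le\alpha$.

**Lemma 10.** *For every $j$, with probability at least $7/8$,*
$$\big\|\mathbb E[C_j\mid W_j,i_j]-a_j(i_j)\big\|\le1/4.$$

**Lemma 11.** *Let $r=\lceil128\alpha^2\rceil$, or $r=1$ if $f$ is linear. Then $I(i_j;C_j\mid W_j)\ge\kappa/(4r)$.*

*Proof.* We drop the subscript $j$. Given $(W,i)$, draw $r$ independent copies of $C$, and let $\bar C$ be their average. We first show that
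$$\Pr\big[\|\bar C-a(i)\|\le1/2\big]\ge3/4.\tag{3}$$

In the general case, $\mathbb E\|\bar C-\mathbb E[C\mid W,i]\|^2\le\alpha^2/r\le1/128$. This distance exceeds $1/4$ with probability at most $1/8$, so Lemma 10 gives (3).

Now let $f$ be linear, and fix the seed and the support. The runs partition the input values into countably many sets. On each set, the map $F$ of the run agrees with $f$. Their derivatives therefore agree at the Lebesgue density points of that set. So column $j$ of $J$ is almost surely $f(e_i)=a(i)$. Its norm is at most $\alpha$ with probability at least $1-\delta\ge3/4$, and then $\|C-a(i)\|\le1/250$. This gives (3) again.

Let $i'$ be an independent uniform index from the block. If $i'\ne i$, then (1) gives $\|a(i)-a(i')\|\ge\sqrt2$ except with probability $\delta$. Hence
$$\Pr\big[\|a(i)-a(i')\|\le1\big]\le\beta:=\delta+1/n'\le3N2^{-\kappa}.$$
Given $W$, call $i$ *crowded* if more than a $4\beta$ fraction of the indices $i'$ in the block satisfy $\|a(i)-a(i')\|\le1$. By Markov's inequality, $i$ is crowded with probability at most $1/4$.

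Let $\mathcal E$ be the event that $i$ is not crowded and $\|\bar C-a(i)\|\le1/2$. By (3), $\Pr[\mathcal E]\ge1/2$. For fixed $W$ and $\bar C$, the indices satisfying $\mathcal E$ are uncrowded and have images within distance $1$ of each other. So they form at most a $4\beta$ fraction of the block. Thus $\mathcal E$ would have probability at most $4\beta$ if $i$ were independent of $(W,\bar C)$.

Since $i$ is independent of $W$, data processing for relative entropy gives
$$I(i;\bar C\mid W)\ge\tfrac12\lg\tfrac1{4\beta}-1\ge\kappa/4,$$
where the last step uses (2). The copies are independent given $(W,i)$, so $I(i;\bar C\mid W)\le r\,I(i;C\mid W)$. ∎

*Proof of Theorems 2 and 3.* Condition on the seed and apply the chain rule to $i_1,u_1,\dots,i_N,u_N$. Dropping the non-negative terms for the $u_j$ gives
$$H(\langle J\rangle)\ge\sum_{j=1}^NI(i_j;\langle J\rangle\mid W_j)\ge\sum_{j=1}^NI(i_j;C_j\mid W_j)\ge\frac{N\kappa}{4r}.$$
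By Theorem 5 and Claim 9, the left side is $O(T\lg(2Nm\alpha))$. Together with Claim 9, this proves the bounds of Theorem 3. In the linear case we used (1) only for differences proportional to $e_i$ or $e_i-e_{i'}$, which proves its last clause.

Under the hypotheses of Theorem 2, $\kappa\ge c^{-1}\lg\frac1\delta$ and $\alpha$ is constant. So Theorem 3 matches Lemma 8. ∎

## 4 Averaging the Derivative of an Embedding

This section proves Lemma 10. Fix $j$, and abbreviate $i=i_j$, $W=W_j$ and $a=a_j(i_j)$. Let $V$ consist of all $i_l,u_l$ with $l>j$. The triple $(W,i,V)$ determines a curve
$$\gamma(t)=\theta^{-j}f\big(x_{<j}+t\theta^je_i+x_{>j}\big),\qquad0\le t\le1.$$
Write $C(t)$ for the value of $C_j$ when $u_j=t$, and let
$$Z=\mathbb E[C_j\mid W,i,V]=\int_0^1C(t)\,dt.$$

We want to compare $Z$ with $\gamma(1)-\gamma(0)$. We cannot simply integrate the derivative, since $\gamma$ may jump. Instead, we show that the curve becomes smooth on most dyadic intervals after far fewer than $1/\delta$ halvings, and we apply (1) at every coarser scale.

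### 4.1 Bounding the Number of Pieces

Let $T_0=1000\alpha N\kappa$. Call $t\in(0,1]$ *slow* if the run with $u_j=t$ takes more than $T_0$ steps. All slow points have one common *type*. The type of any other point consists of its run and the cell containing column $j$ of its Jacobian. The point $0$ has a type of its own.

**Claim 12.** *There is a number $M=2^{O(T_0+mR)}$ such that, for every $(W,i,V)$, the interval $[0,1]$ splits into at most $M$ intervals, possibly single points, each of constant type.*

*Proof.* The type can be computed from the single input $t$ by a computation tree of height $O(T_0+mR)$. This tree simulates at most $T_0$ steps, with the other entries as constants, and carries along the derivative of each register. It then compares each output derivative with each threshold.

In a tree of height $d$ with one real input, the inputs reaching a given leaf form $2^{O(d)}$ connected components [Ben83]. There are at most $3^d$ leaves. ∎

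Let $h=\lceil\lg(2000\alpha M)\rceil$. Then $h\le\kappa(2Nm\alpha)^{O(1)}$. Since $\delta\le2^{-\kappa}$, assumption (2) gives
$$(2h+3)\,\delta\le\frac1{1000\alpha}.\tag{4}$$

### 4.2 Comparing Slopes with Derivatives

For a closed dyadic interval $Q=[t_1,t_2]\subseteq[0,1]$, define its slope
$$D(Q)=\frac{\gamma(t_2)-\gamma(t_1)}{t_2-t_1}.$$
Call $Q$ *good* if $\|D(Q)\|\le\alpha$. The inputs at its endpoints are independent of the seed. By (1), each fixed $Q$ is good with probability at least $1-\delta$.

Starting from $[0,1]$, split an interval into halves whenever it is longer than $2^{-h}$ and both halves are good. Let $Q(t)$ be the final interval containing $t$, which is unique for almost every $t$. Telescoping gives
$$\int_0^1D(Q(t))\,dt=\gamma(1)-\gamma(0).\tag{5}$$
If $[0,1]$ is good, then so is every final interval.

Call $t$ *exceptional* in the following three cases. The probabilities are over $(W,i,V)$ and a uniform $t$.

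1. The point $t$ is slow. By (2) and Markov's inequality, this has probability at most $1/(1000\alpha)$.
2. The closed dyadic interval of length $2^{-h}$ containing $t$ does not have constant type. By Claim 12, this has probability at most $2M2^{-h}\le1/(1000\alpha)$.
3. The interval $Q(t)$ is longer than $2^{-h}$. Then one of the $h$ longer dyadic intervals containing $t$ has a half that is not good. This has probability at most $2h\delta$.

**Claim 13.** *If $t$ is not exceptional, then $\|C(t)-D(Q(t))\|\le1/250$.*

*Proof.* One straight-line program computes $\gamma$ on all of $Q(t)$. So $\gamma$ is smooth there, and its derivative is column $j$ of the Jacobian. This derivative stays in one cell. By the mean value theorem in each coordinate, $D(Q(t))$ lies in that cell too.

The interval $Q(t)$ was produced by a split, so it is good. Hence the cell meets the ball of radius $\alpha$. It therefore contains $C(t)$ and has diameter at most $1/250$. ∎

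*Proof of Lemma 10.* Let $G$ be the event $\|a\|\le\alpha$. It is determined by $(W,i)$ and has probability at least $1-\delta$.

Let $G'$ be the event that $[0,1]$ is good and that $f$ expands each of the pairs
$$\big(x_{<j},\ x_{<j}+x_{>j}\big),\qquad\big(x_{<j}+\theta^je_i,\ x_{<j}+\theta^je_i+x_{>j}\big)$$
by a factor of at most $\alpha$. Then $\Pr[G']\ge1-3\delta$. Since $\|x_{>j}\|\le2\theta^{j+1}$, on $G'$ we have
$$\|\gamma(1)-\gamma(0)-a\|\le4\alpha\theta=1/250.$$

Let $\xi$ be the measure of the set of exceptional $t$. On $G'$, both $C(t)$ and $D(Q(t))$ have norm at most $\alpha$. So (5) and Claim 13 give
$$\|Z-a\|\le2/250+2\alpha\xi.$$
On $G$ we always have $\|Z-a\|\le2\alpha$. Using the three probability bounds above and (4),
$$\mathbb E\big[\mathbf 1_G\|Z-a\|\big]\le\frac2{250}+2\alpha\left(\frac2{1000\alpha}+(2h+3)\delta\right)\le0.014.$$

By Jensen's inequality, the same bound holds with $Z$ replaced by $\mathbb E[Z\mid W,i]=\mathbb E[C_j\mid W,i]$. The conclusion of the lemma thus fails with probability at most $\delta+4\cdot0.014<1/8$. ∎

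## 5 Bounding the Update Time in Turnstile Streams

This section proves Theorem 4.

For the upper bound, maintain the image of $x$ under a random sign matrix with $O(\lg\frac1\delta)$ rows. Buffer $\Theta(m)$ updates at a time and apply them by Lemma 7. This costs $O(1+\lg\frac1\delta/\lg m)$ steps per update.

If $\alpha>\max\{m,8\}$, use instead a Gaussian matrix with $d$ rows, applied directly. By the Chernoff bound, $\chi_d^2/d$ lies outside $[1/\alpha,\alpha]$ with probability at most
$$(e/\alpha)^{d/2}+(\alpha e^{1-\alpha})^{d/2}\le2\alpha^{-d/4}.$$
So $d=O(1+\lg\frac1\delta/\lg\alpha)$ suffices.

The lower bound uses only the following property of the three problems.

> (∗) For all $i\ne j$ and $\zeta>0$ there is a test, consisting of at most one more update and a query, with this guarantee. After any stream whose vector is $\zeta(e_l+g)$, where $l\in\{i,j\}$ and $\|g\|_1\le1/(8\alpha)$, the test returns $l$ with probability at least $1-\delta$.

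For (a), subtract $\zeta e_j$ and compare the estimate with $\zeta/2$. For (b), query coordinate $i$ and compare with $\zeta/2$. For (c), the only correct answer is $l$.

### 5.1 Extracting a Linear Sketch

Let $n_0=\lfloor2^\kappa\rfloor$, so that $n_0\le n$ and $\delta n_0\le1$. The hard stream has length $L=m^2n_0$. Its index sequence $\mathbf i=(i_1,\dots,i_L)$ is a concatenation of $m^2$ independent uniform permutations of $[n_0]$. Its values form an independent standard Gaussian vector $z\in\mathbb R^L$. Write $\omega=(\text{seed},\mathbf i,z)$.

Let $F$ be the analytic map from update values to final registers given by the run, and let $J=DF(z)$. Let $\mathrm{Mem}(z')$ be the memory after the stream with the same seed and indices but values $z'$.

**Lemma 14.** *For almost every $\omega$ the following holds. If $Y$ is a bounded random vector with a density on $\mathbb R^L$ and $v\in\ker J$, then the total variation distance between $\mathrm{Mem}(z+\zeta Y)$ and $\mathrm{Mem}(z+\zeta(Y+v))$ tends to $0$ as $\zeta\to0$.*

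*Proof.* Fix the seed and the indices. There are countably many runs, so almost every $z$ is a density point of the set $U$ of values sharing its run. Also, $DF$ has constant rank near almost every $z$, because a non-zero analytic minor vanishes only on a null set in each component of its domain.

Fix such a $z$. Let $X(z')$ be the orthogonal projection of $v$ onto $\ker DF(z')$. This vector field is smooth near $z$, and $X(z)=v$. Let $\psi_\zeta$ be the time-one flow of the field $y\mapsto X(z+\zeta y)$. On any fixed bounded set, it is defined for small $\zeta$ and satisfies
$$F(z+\zeta\psi_\zeta(y))=F(z+\zeta y).$$

As $\zeta\to0$, the maps $\psi_\zeta$ converge to $y\mapsto y+v$ in $C^1$ on bounded sets. By change of variables, $\psi_\zeta(Y)$ converges to $Y+v$ in total variation. This proves the assertion with $F$ in place of $\mathrm{Mem}$.

Finally, both perturbed inputs lie in $U$ with probability tending to $1$. On $U$, the history is fixed and the registers are given by $F$. ∎

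Define $P:\mathbb R^L\to\mathbb R^{n_0}$ by $Pe_t=e_{i_t}$, and let $K=\ker P$. Let $E$ send $e_i$ to the basis vector at the first occurrence of $i$, so that $PE$ is the identity. Let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $(JK)^\perp$, and put $A=\Pi JE$. Since $y-EPy\in K$ for every $y$,
$$\Pi J=AP.\tag{6}$$
The matrix $A$ may depend on all of $\omega$. The next lemma shows that its columns are nevertheless separated.

**Lemma 15.** *Let $\sigma=1/(32\alpha m)$. Fix distinct $i,j\in[n_0]$ and a set $S\subseteq[n_0]$ with $|S|\le2m$. With probability at least $1-4\delta$, there is no $u$ supported on $S$ with $\|u\|_1\le\sigma$ and $Ae_i-Ae_j=Au$.*

*Proof.* Let $g\in\mathbb R^{n_0}$ have independent coordinates, uniform on symmetric intervals. The half-width is $\sigma$ on $S$ and $1/(16\alpha n_0)$ elsewhere, so $\|g\|_1\le1/(8\alpha)$. Given $\mathbf i$, let $b$ be independent and uniform in the ball of radius $\rho$ in $K$. Then $Y=Eg+b$ is bounded and has a density on $\mathbb R^L$.

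For $l\in\{i,j\}$, feed the algorithm the indices $\mathbf i$ with values $z+\zeta(Y+Ee_l)$, and then the same indices with values $-z$. This stream is independent of the seed, and its vector is $\zeta(e_l+g)$. Apply the test (∗).

Given $\omega$, the outcome of the test is a function of the memory after the first half of the stream. Let $d_\omega(\zeta,\rho)$ be the total variation distance between these memories for $l=i$ and $l=j$. The two error probabilities sum to at most $2\delta$, so
$$\mathbb E\big[1-d_\omega(\zeta,\rho)\big]\le2\delta.\tag{7}$$

Suppose that $u$ exists for $\omega$. Then $JE(e_i-e_j-u)\in JK$, so there is $w\in K$ with $v=E(e_i-e_j-u)-w\in\ker J$. We have
$$Y+Ee_i=(Y+Eu+w+Ee_j)+v.$$
By Lemma 14, $\limsup_{\zeta\to0}d_\omega(\zeta,\rho)$ is at most the total variation distance between $Y+Eu+w$ and $Y$. Shifting $g$ by $u$ contributes at most $\|u\|_1/(2\sigma)\le1/2$. The contribution of shifting $b$ by $w$ tends to $0$ as $\rho\to\infty$.

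Apply Fatou's lemma to (7), first as $\zeta\to0$ and then as $\rho\to\infty$. This gives $\frac12\Pr[u\text{ exists}]\le2\delta$. ∎

### 5.2 Encoding the Stream

We first normalize the columns of $A$. For $S\subseteq[n_0]$, consider the subsets of $S$ whose columns form a basis for the span of the columns in $S$. Let $B(S)$ be one of maximum volume, breaking ties by a fixed order.

Now let $S$ consist of $2m$ independent uniform samples from $[n_0]$, independent of $\omega$. Choose an invertible $m\times m$ matrix $\Lambda$ that sends the columns in $B(S)$ to the first $|B(S)|$ standard basis vectors. Round with $\eta=\sigma/m$ and $R=\lceil1/\eta\rceil$. Give index $i$ the *label* $\lambda(i)=\langle\Lambda Ae_i\rangle$, and let $c(i)$ be the number of indices with that label.

**Claim 16.** *For an independent uniform $i\in[n_0]$, $\mathbb E\lg c(i)\le\frac12\lg n_0+5$.*

*Proof.* Call $i$ *covered* if $B(S\cup\{i\})\subseteq S$. Among the $2m+1$ samples, at most $m$ are the only occurrence of an element of this basis. By symmetry, $i$ is uncovered with probability less than $1/2$. This is the usual sampling argument; see [GW01].

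If $i$ is covered, then $B(S\cup\{i\})=B(S)$. By maximality of the volume and Cramer's rule,
$$\Lambda Ae_i\in[-1,1]^{|B(S)|}\times\{0\}.$$
Suppose also that $\lambda(j)=\lambda(i)$. Then $\Lambda Ae_j$ is within $\eta$ of $\Lambda Ae_i$ in the first $|B(S)|$ coordinates. It vanishes in the others, because $\{0\}$ is a piece of the rounding. Hence $Ae_i-Ae_j=Au$ for some $u$ supported on $S$ with $\|u\|_1\le m\eta=\sigma$.

Lemma 15 now gives $\mathbb E[\mathbf 1_{i\text{ covered}}\,c(i)]\le1+4\delta n_0\le5$. Bound $\lg c(i)$ by $c(i)$ when $i$ is covered, and by $\lg n_0$ otherwise. ∎

Let $T\ge L$ be the expected number of steps on the hard stream. Let $\Sigma=(\lambda(i_1),\dots,\lambda(i_L))$.

**Claim 17.** $H(\Sigma)=O(T\lg(2m\alpha))$.

*Proof.* Differentiate the run as in Section 2. Its skeleton is a word over $m^3+1$ symbols, where the extra symbol marks the arrival of an update. Its entropy is at most $(T+1)\lg(m^3+2)$.

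Fix the skeleton, and cut the stream into $n_0$ chunks of $m^2$ updates. Consider a chunk whose part of the skeleton has length $\ell$. Since arrivals count as steps, $\ell\ge m^2$. Let $J'$ be the Jacobian of the registers at the end of the chunk with respect to the chunk's update values.

By (6), the vectors $\Lambda Ae_{i_t}$ for this chunk are the corresponding columns of $\Lambda\Pi J$. Later steps see the chunk's values only through the $m$ registers. By the chain rule, these vectors are therefore the columns of $GJ'$ for some $m\times m$ matrix $G$.

Treat the entries of $G$ and the coefficients of the chunk's linear program as variables. There are at most $3\ell$ of them, and the entries of $GJ'$ have degree at most $\ell+1$. By Lemma 6, the chunk has at most $(150m^3R)^{3\ell}$ label sequences. Take logarithms, sum over the chunks, and use $R=O(\alpha m^2)$. ∎

*Proof of the lower bound in Theorem 4.* We have
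$$H(\mathbf i)=m^2\lg(n_0!)\ge L(\lg n_0-2).$$
The whole label function has entropy $H(\lambda)\le n_0m\lg(4R+3)=O(L\lg(2m\alpha))$.

Every index occurs exactly $m^2$ times. So, given $\lambda$ and $\Sigma$, there are at most $\prod_ic(i)^{m^2}$ possible sequences $\mathbf i$. By Claims 16 and 17,
$$L(\lg n_0-2)\le H(\lambda)+H(\Sigma)+H(\mathbf i\mid\lambda,\Sigma)\le O\big(T\lg(2m\alpha)\big)+L\left(\tfrac12\lg n_0+5\right).$$
Since $\lg n_0\ge\kappa-1$ and $T\ge L$, this gives $T/L=\Omega(1+\kappa/\lg(2m\alpha))$. By averaging, the same bound holds on some fixed stream. ∎
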